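\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp limits on noise-induced behaviors in neural mean field equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Touboul, Hermann and Faugeras showed that noise can create and destroy collective oscillations in large networks of firing-rate neurons. We determine how far such effects can go in their mean field equations, when all populations share the same time constant, error-function sigmoid and noise level $\lambda$, and the total synaptic weight onto each neuron is at most $K$. Above an explicit level $\lambda_*$, every such network has a globally stable equilibrium. We prove that below $\lambda_*$ the dependence on the noise is essentially arbitrary. Given $\Lambda<\lambda_*$ and a smooth family of inward-pointing vector fields on a ball, indexed by $\lambda^2\in[0,\Lambda^2]$, one fixed network has this family as its global long-time dynamics, up to a constant slowing of time and an arbitrarily small $C^r$ error. In particular, increasing the noise can lead a globally stable network through any finite sequence of stationary, periodic and chaotic regimes. Without any change of time, we give the exact upper envelope of the frequency of oscillations as a function of $\lambda$: every positive continuous curve under it, on $[0,\Lambda]$, is approximated by the attracting cycles of one network. Finally, among networks of $P$ populations that are globally stable without noise, the supremum of the noise levels that can destroy this stability is $\lambda_*-e^{-\Theta(P)}$ as $P\to\infty$.
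\end{abstract}

\noindent\textbf{AMS subject classifications.} 34C23, 34C25, 34C28, 34C45, 92B20.

\section*{Introduction}

Independent fluctuations of individual neurons do not simply average out in a large network. They change the effective response of each population, and with it the collective dynamics. Touboul, Hermann and Faugeras \cite{THF} gave a model in which this effect is explicit: the mean field limit is Gaussian, and its mean solves an ordinary differential equation in which the noise flattens the sigmoid. They proved that noise can suppress a pitchfork or a Hopf bifurcation. They also found numerically a two-population network that rests at low noise, oscillates at intermediate noise, and rests again at high noise.

Noise-induced periodicity in mean field diffusions goes back to Scheutzow \cite{Sch}. It has been proved for active rotators \cite{GPPP} and, by Lu\c{c}on and Poquet \cite{LP}, for FitzHugh--Nagumo and other excitable units. The latter authors reduce the limit equation to a Gaussian average of the individual drift, and note that robust chaos of that drift survives weak noise. Noise-induced canards and mixed-mode oscillations are described in \cite{TKD}, and a center manifold framework for FitzHugh--Nagumo networks is developed in \cite{FV}. These works start from given equations and identify their transitions. They do not describe which sequences of transitions are possible.

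In the model of \cite{THF} one could expect severe restrictions. The individual drift is linear. If the populations differ only in their connections and inputs, the noise does nothing but lower a single gain, common to all of them. If the synaptic weights are bounded, this gain eventually falls below one, and the network becomes a contraction. Just before this threshold it is barely able to amplify a signal.

We show that the threshold is nevertheless the only restriction on robust qualitative behavior. On any compact interval of noise levels below it, a single network reproduces any smooth inward-pointing family of vector fields on a ball, approximately and at reduced speed (theorem~\ref{thm:universal}). The statement covers all initial conditions. We then identify two quantitative restrictions and prove that they are sharp. The first is an upper bound on the frequency of oscillations, which one network can approach at all noise levels of the interval simultaneously (theorem~\ref{thm:frequency}). The second concerns networks that are globally stable without noise. For the noise to destabilize such a network at distance $\epsilon$ from the threshold, of order $\log(1/\epsilon)$ populations are necessary and sufficient (theorem~\ref{thm:size}).

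Recurrent networks with \emph{unrestricted} weights are known to approximate arbitrary dynamics. This was shown on finite time intervals by Funahashi and Nakamura \cite{FN}, for structurally stable dynamics by Vakulenko \cite{Vak}, and for multi-population low-rank models in \cite{BDVMO}. Biases alone can select the dynamics \cite{Wil}, and contracting networks with an affine readout approximate fading-memory filters \cite{ALOR}. These results do not provide prescribed autonomous dynamics under a bound on the weights fixed in advance, and such bounds can be a real obstruction to approximation \cite{ALG}. Here the bound may exceed the contraction threshold by an arbitrarily small amount, and the same weights and inputs must serve at all noise levels.

Several classical ideas enter the constructions: the restoration of signals by iterating a sigmoid \cite{vN}, linearization by dither \cite{ZS}, integrators made of units with staggered thresholds \cite{SLRT}, the analysis of a monotone loop through its static response \cite{AS}, and the realization of jets on a center manifold \cite{Pol}.

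Section~\ref{sec:model} presents the model, the upper bounds and two building blocks. The three theorems are proved in section~\ref{sec:phenomena}. Section~\ref{sec:finite} relates them to finite networks, and section~\ref{sec:discussion} discusses their scope. The lemmas are proved in the appendices.

\section{Model and upper bounds}\label{sec:model}

Let $\Phi$ be the standard Gaussian distribution function. Consider $P$ populations of sizes $N_\alpha$, in which neuron $i$ of population $\alpha$ obeys
\begin{equation}\label{eq:network}
dV^i=\Big(-V^i+I_\alpha+\sum_{\beta=1}^P\frac{J_{\alpha\beta}}{N_\beta}\sum_{j\text{ in }\beta}\Phi(gV^j)\Big)dt+\lambda\,dB^i ,
\end{equation}
with independent Brownian motions $B^i$ and constant inputs $I_\alpha$. By \cite[section 1]{THF}, independent Gaussian initial data give a Gaussian mean field limit, whose variance tends to $\lambda^2/2$. With the variance at this stationary value, the means satisfy
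\begin{equation}\label{eq:MF}
\dot\mu_\alpha=-\mu_\alpha+I_\alpha+\sum_\beta J_{\alpha\beta}\,\Phi\Big(\frac{g\mu_\beta}{\sqrt{1+g^2\lambda^2/2}}\Big).
\end{equation}
Write $\|J_\alpha\|=\sum_\beta|J_{\alpha\beta}|$ and $\|J\|=\max_\alpha\|J_\alpha\|$. Throughout, $g>0$ and $K>\sqrt{2\pi}/g$ are fixed, and a \emph{network} is a triple $(P,J,I)$, independent of $\lambda$, with $\|J\|\le K$. Set
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\frac{K}{\sqrt{2\pi/g^2+\pi\lambda^2}},\qquad \lambda_*=\sqrt{\frac{K^2}{\pi}-\frac2{g^2}} .
\end{equation}
The \emph{gain} $\kappa$ decreases from $\kappa_1:=\kappa(0)>1$ and equals $1$ at $\lambda_*$. This is the noise level of the pitchfork of \cite[proposition 2.1]{THF} for one population with $J=K$.

The substitution $u=2\kappa\mu/K$, $J=KW$, $I=\frac K2(b-W\mathbf 1)$ turns \eqref{eq:MF} into
\begin{equation}\label{eq:gain}
\dot u=-u+\kappa\,\big(Ws(u)+b\big),\qquad \|W\|\le1,\qquad s(y)=\int_0^ye^{-\pi z^2/4}\,dz ,
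\end{equation}
where $s$ acts componentwise. The function $s$ is odd, with $s'(0)=1$ and range $(-1,1)$. We call a population a \emph{unit}, $u_\alpha$ its potential and $s(u_\alpha)$ its rate.

The \emph{global attractor} is the union of the solutions that are bounded on all of $\R$, which we call \emph{complete}. It is compact, it attracts every solution, and it contains an equilibrium by Brouwer's theorem. Complete solutions satisfy
\begin{equation}\label{eq:complete}
u(t)=\kappa\int_0^\infty e^{-t'}\big(Ws(u(t-t'))+b\big)\,dt'.
\end{equation}
A network is \emph{monostable} at $\lambda$ if its global attractor is a point, that is, if it has a globally asymptotically stable equilibrium. The \emph{frequency} of a cycle of minimal period $T$ is $2\pi/T$.

\begin{proposition}\label{pro:upper}
Every network is monostable for $\lambda\ge\lambda_*$. For $\lambda<\lambda_*$, every nonconstant periodic solution of \eqref{eq:MF} has frequency $\omega<\sqrt{\kappa(\lambda)^2-1}$.
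\end{proposition}

Both bounds come from standard arguments, the second being a variant of Yorke's period bound \cite{Yor}. Our subject is their converse.

\begin{proof}
For two complete solutions let $M=\sup_{\alpha,t}|s(u_\alpha)-s(\tilde u_\alpha)|$. By \eqref{eq:complete}, $|u_\alpha-\tilde u_\alpha|\le\kappa M$. Since $s'$ is even and decreases on $[0,\infty)$,
\begin{equation}\label{eq:diameter}
M\le 2s(\kappa M/2).
\end{equation}
For $\kappa\le1$ this forces $M=0$.

If $u$ is periodic, then $p=\dot u$ has zero mean and $\dot p+p=\kappa W(s'(u)p)$. Choose $\alpha$ maximizing the $L^2$ norm of $p_\alpha$ over a period. Wirtinger's inequality, and the bound $s'<1$ away from $0$, give
$(1+\omega^2)\|p_\alpha\|_2^2\le\|\dot p_\alpha+p_\alpha\|_2^2<\kappa^2\|p_\alpha\|_2^2$.
\end{proof}

A network obeys \emph{Dale's law} if the outgoing weights of each unit have a single sign. This can always be arranged. Replace each unit by two copies receiving the same input, one carrying its positive outgoing weights and the other its negative ones. The norm $\|W\|$ is unchanged, and the difference between the copies decays like $e^{-t}$. We apply this doubling at the end of each construction.

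Now fix $0<\Lambda<\lambda_*$ and let $\KK=[\kappa(\Lambda),\kappa_1]\subset(1,\infty)$. The map $\lambda^2\mapsto\kappa$ is a diffeomorphism from $[0,\Lambda^2]$ onto $\KK$, so we may use $\kappa$ as the parameter. For $\kappa>1$ the map
\[T_\kappa(y)=s(\kappa y)\]
has a unique positive fixed point $m(\kappa)$. By concavity, it has multiplier less than one and attracts all $y>0$. The function $m$ is smooth and increasing, and tends to $0$ as $\kappa\downarrow1$. Put $\rho=\frac12\min_\KK m$.

It is convenient to let the inputs depend on the noise at first. A \emph{tunable network} is a system
\begin{equation}\label{eq:tunable}
\dot u=-u+\kappa\big(Ws(u)+b+\theta(\kappa)\big),\qquad \|W_\alpha\|+\rho^{-1}\max_\KK|\theta_\alpha|\le1\quad\text{for all }\alpha,
\end{equation}
with $\theta$ smooth on $\KK$. The next lemma lets a true network compute $\theta$ by itself. A set of units is \emph{feedforward} if its connection graph has no cycle. Under constant input it has a unique equilibrium, all of whose eigenvalues are $-1$, and it converges to it as $O(e^{-t/2})$.

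\begin{lemma}\label{lem:meter}
Let a tunable network and $r\ge0$ be given. One can add feedforward units, receiving nothing from the original ones, so as to obtain a network \eqref{eq:gain} with the following property. When the added units are at equilibrium, the original units obey \eqref{eq:tunable} with $\theta+\eta$ in place of $\theta$, where $\|\eta\|_{C^r(\KK)}$ is as small as we wish.
\end{lemma}

The second block converts tunable inputs into tunable nonlinear couplings. Let $x$ be a linear combination of rates whose coefficients have $\ell^1$ norm at most $1$. Take $q$ units, the $i$th receiving $x/2+i+\theta_i$ with $|\theta_i|\le\rho/2$. They respect the constraint in \eqref{eq:tunable}, and for constant $x$ their average equilibrium rate is
\[\varphi(x,\theta,\kappa)=\frac1q\sum_{i=1}^q s\big(\kappa(x/2+i+\theta_i)\big).\]

\begin{lemma}\label{lem:synapse}
For each $q\ge1$ there are $c_*>0$ and a smooth map $\theta(p,\kappa)\in[-\rho/2,\rho/2]^q$, defined for $\kappa\in\KK$ and polynomials $p$ of degree less than $q$ with coefficients in $[-c_*,c_*]$, such that $\theta(0,\kappa)=0$ and
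\[\varphi(x,\theta(p,\kappa),\kappa)-\varphi(x,0,\kappa)=p(x)+O(x^q).\]
\end{lemma}

We call the $2q$ units that produce this difference a \emph{relay} with input $x$ and jet $p$. Feeding $a$ times the difference to another unit adds $2|a|$ to the row norm of that unit.

\section{Noise-induced phenomena below the threshold}\label{sec:phenomena}

\subsection{The noise can induce any family of dynamics, approximately and in slow time}

Let $\B$ be the closed unit ball of $\R^d$.

\begin{theorem}\label{thm:universal}
Let $0<\Lambda<\lambda_*$, $d,r\ge1$ and $\epsilon>0$. Let $F:\B\times[0,\Lambda^2]\to\R^d$ be smooth, with $x\cdot F<0$ for $|x|=1$. There exist a network obeying Dale's law, a constant $\tau>0$ and a family $\tilde F$ with $\|\tilde F-F\|_{C^r(\B\times[0,\Lambda^2])}<\epsilon$ such that, for every $\lambda\in[0,\Lambda]$:
\begin{enumerate}
\item[(i)] a $C^r$ embedding $\Psi_\lambda:\B\to\R^P$ maps the solutions of $\tau\dot x=\tilde F(x,\lambda^2)$ to solutions of \eqref{eq:MF};
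\item[(ii)] $\Psi_\lambda(\B)$ is positively invariant and contains the global attractor of \eqref{eq:MF};
\item[(iii)] every solution of \eqref{eq:MF} is exponentially asymptotic to a solution lying in $\Psi_\lambda(\B)$ for large times.
\end{enumerate}
\end{theorem}

By proposition~\ref{pro:upper}, the statement is false for $\Lambda\ge\lambda_*$. Since the approximation includes derivatives in the parameter, it also reproduces any finite list of nondegenerate saddle-node and Hopf bifurcations of $F$.

The proof starts from a network that is monostable, but very degenerately so, at all noise levels at once.

\begin{lemma}\label{lem:integrator}
For each odd $q\ge3$ there is a tunable network with nonnegative weights and a distinguished unit, the \emph{hub}, with the following properties. The hub has no tuning and has row norm at most $1/2$. Every unit lies on a cycle through the hub, and the units other than the hub are feedforward. If the rate of the hub is held at $x\in[-1,1]$ and $G(x,\kappa)$ is the resulting equilibrium input to the hub, then $h=s(\kappa G)$ satisfies, for all $\kappa\in\KK$,
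\[h(x,\kappa)=x-c(\kappa)x^q+O(x^{q+1})\ \text{ with }c(\kappa)>0,\qquad x\,\big(x-h(x,\kappa)\big)>0\ \text{ for }x\ne0 .\]
\end{lemma}

We call this network an \emph{integrator}. Write it as $\dot u=Z(u,y)$, $\dot y=Y(u,y)$, where $u$ is now the potential of the hub, and let $\bar y(u)$ be the unique zero of $Y(u,\cdot)$. It has three further properties.

\begin{enumerate}
\item[(a)] \emph{Its only complete solution is the equilibrium $(0,\bar y(0))$.} Let $M=\sup_t s(u(t))$. By \eqref{eq:complete} and induction along the feedforward order, each other potential is at most its equilibrium value for $x=M$. Hence $M\le h(M,\kappa)$, so $M\le0$. In the same way $\inf_t s(u(t))\ge0$.
\item[(b)] \emph{At this equilibrium, $0$ is a simple eigenvalue and all others have negative real part.} The Jacobian plus the identity is nonnegative and irreducible. It fixes the positive vector $(1,\partial_u\bar y)$, because $\partial_xh(0,\kappa)=1$. The claim follows from the Perron--Frobenius theorem.
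\item[(c)] \emph{At this equilibrium, $\ell(\kappa):=1-\partial_yZ\,(\partial_yY)^{-1}\partial_u\bar y\ge1$.} Indeed $\partial_yY+\mathrm{Id}$ is nonnegative and nilpotent, so $-(\partial_yY)^{-1}$ is nonnegative, as are $\partial_yZ$ and $\partial_u\bar y$.
\end{enumerate}

\begin{proof}[Proof of theorem~\ref{thm:universal}]
We regard $F$ as a function of $(x,\kappa)$ and write $x^{[q]}=(x_1^q,\dots,x_d^q)$.

\emph{Step 1: a polynomial model.} Extend $F$ to $\R^d\times\KK$, interpolating with $-x$, so that $x\cdot F<0$ for $|x|\ge1$. Approximate it in $C^r$ on $\{|x|\le3\sqrt d\}\times\KK$ by a polynomial $\Pi$, closely enough that $x\cdot\Pi<0$ for $1\le|x|\le3\sqrt d$. For a large odd $q>\deg\Pi$, set
\[\hat F(x,\kappa)=\Pi(x,\kappa)-(x/2)^{[q]}.\]
The last term tends to $0$ in $C^r(\B)$ as $q\to\infty$, so $\hat F$ is as close to $F$ as we wish on $\B\times\KK$. If $|x|\ge3\sqrt d$, then $|x|_\infty\ge3$, and $x\cdot(x/2)^{[q]}\ge|x|_\infty(|x|_\infty/2)^q\ge2|x\cdot\Pi|$ for large $q$. We fix such a $q$. For some $c_0>0$,
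\begin{equation}\label{eq:inward}
x\cdot\hat F(x,\kappa)\le-c_0|x|^{q+1}\qquad(|x|\ge1,\ \kappa\in\KK).
\end{equation}

\emph{Step 2: a tunable network.} Take $d$ copies of the integrator, and let $u\in\R^d$ be the potentials of their hubs. Put $\nu(\kappa)=(2^{-q}\ell/c)^{1/(q-1)}$, and let $\Pi_j$ be the part of $\Pi$ that is homogeneous of degree $j<q$ in $x$. Powers of linear forms span the homogeneous polynomials. Hence the $i$th component of $\kappa^{-1}\ell\nu^{1-j}\Pi_j$ is a finite sum of terms $A(\kappa)(\xi\cdot x)^j$, with $A$ smooth and $\xi$ a constant vector with $|\xi|_1\le1$.

For each term, add a relay with input $\xi\cdot s(u)$ and jet $z\mapsto A(\kappa)z^j/M$, where the constant $M$ is large enough for lemma~\ref{lem:synapse}. Feed $M\delta^{q-j}$ times its output to hub $i$. For small $\delta$ the row norms of the hubs stay below $1$, so the network is tunable. We also add a small constant vector $\eta$ to $\theta$, as a further parameter.

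From now on $y$ denotes all units other than the hubs, $Z$ and $Y$ refer to the whole system, and $\bar y(u)$ is the zero of $Y(u,\cdot)$ for $\eta=0$. We write $O_j$ for $O(|(u,\delta)|^j)$. For $\eta=0$ the construction gives
\begin{equation}\label{eq:static}
Z(u,\bar y(u))=Q+O_{q+1},\qquad
Q=-c\,u^{[q]}+\ell\sum_{j<q}\delta^{q-j}\nu^{1-j}\Pi_j(u,\kappa)=\ell\nu\delta^q\hat F\Big(\frac{u}{\nu\delta},\kappa\Big).
\end{equation}

\emph{Step 3: reduction.} Let $w=y-\bar y(u)$. For $\delta=\eta=0$ the relays do not feed back. By (b), the Jacobian at $(u,w)=0$ then vanishes on $\{w=0\}$, and its remaining block $\partial_w\dot w$ has eigenvalues with negative real part.

We apply the center manifold theorem with parameters along this compact curve of equilibria \cite{Carr}, \cite[theorem 9.1]{Fen}. For $k=q+r+2$, it gives a neighborhood $\mathcal U$ of $0$ and a $C^k$ function $\phi(u,\delta,\eta,\kappa)$, vanishing together with $\partial_u\phi$ at $(0,0,0,\kappa)$, with the following property. For small $(\delta,\eta)$ and all $\kappa\in\KK$, the graph $w=\phi$ is locally invariant and contains every complete solution that stays in $\mathcal U$. Let $\dot u=f(u,\delta,\eta,\kappa)$ be the equation on the graph.

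Take $\eta=0$. We have
\[\dot w=Y(u,\bar y+w)-\partial_u\bar y\;\dot u ,\]
which is $O_q$ on $\{w=0\}$ by \eqref{eq:static}. A graph that is invariant up to an error $O_q$ approximates the center manifold up to $O_q$ \cite[chapter 1, theorem 3]{Carr}. Hence $\phi=O_q$ and $f=O_q$, and on the graph $\dot w=\partial_u\phi\,f=O_{q+1}$. With derivatives evaluated at $u=w=\delta=0$, we obtain
\[\partial_yY\,\phi=\partial_u\bar y\,f+O_{q+1},\qquad f=Q+\partial_yZ\,\phi+O_{q+1}.\]
At $\delta=0$ the integrators are identical and uncoupled, so eliminating $\phi$ and using (c) gives $\ell f=Q+O_{q+1}$. Thus
\begin{equation}\label{eq:reduced}
f(u,\delta,0,\kappa)=\nu\delta^q\hat F\Big(\frac u{\nu\delta},\kappa\Big)+R(u,\delta,\kappa).
\end{equation}
By Taylor's formula, $R$ is a sum of monomials of degree $q+1$ in $(u,\delta)$ with $C^r$ coefficients. Therefore
\begin{equation}\label{eq:close}
\frac{f(\nu\delta x,\delta,0,\kappa)}{\nu\delta^q}=\hat F(x,\kappa)+O(\delta)\quad\text{in }C^r(\B\times\KK).
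\end{equation}
Moreover, \eqref{eq:inward} and \eqref{eq:reduced} give $u\cdot f\le-c_0\nu^{1-q}|u|^{q+1}+C|u|^{q+2}$ for $|u|\ge\nu\delta>0$. Hence there is a small $r_0>0$, independent of $\delta$, such that
\begin{equation}\label{eq:annulus}
u\cdot f<0\qquad\text{for }\nu\delta\le|u|\le r_0 .
\end{equation}

\emph{Step 4: the global attractor.} For $(\delta,\eta)$ small and all $\kappa\in\KK$, every complete solution stays in $\mathcal U\cap\{|u|<r_0\}$. Otherwise, since complete solutions and their derivatives are uniformly bounded, the Arzel\`a--Ascoli theorem would give a nonzero complete solution for $\delta=\eta=0$ and some $\kappa$. This contradicts (a).

Fix a small $\delta>0$, and then apply lemma~\ref{lem:meter}. We obtain a true network, on whose complete solutions the added units are at equilibrium and $\eta=\eta(\kappa)$. Take $\eta(\cdot)$ so small in $C^r$ that \eqref{eq:annulus} persists and that, by \eqref{eq:close},
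\[\tilde F(x,\kappa)=\frac{f(\nu\delta x,\delta,\eta(\kappa),\kappa)}{\nu\delta^q}\]
is as close to $F$ as required. Let $\tau=\delta^{1-q}$, and let $\Psi_\lambda(x)$ be the point of the graph above $u=\nu\delta x$, with the added units at equilibrium. This gives (i), and \eqref{eq:annulus} gives positive invariance.

Every complete solution lies on the graph. If it had $|u|\ge\nu\delta$ at some time, then by \eqref{eq:annulus} it would reach $|u|=r_0$ in backward time, which is impossible. So the global attractor lies in the image of the open ball, which proves (ii).

\emph{Step 5: asymptotic phase.} Every solution approaches the global attractor. The units added by lemma~\ref{lem:meter}, and the doubling for Dale's law, perturb the equations for $(u,w)$ by $O(e^{-t/2})$. By invariance of the graph, $\tilde w=w-\phi$ eventually satisfies a linear equation with this forcing, whose matrix is uniformly close to the stable block of step 3. Hence $\tilde w=O(e^{-at})$ for some $a>0$ independent of the small parameters, and $\dot u=f(u)+E(t)$ with $E=O(e^{-at})$.

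We may assume $\delta$ was chosen so small that $f$ is $a/2$-Lipschitz on $\{|u|\le\nu\delta\}$. Extend it to $\R^d$ with the same constant. The map
\[v\longmapsto-\int_t^\infty\big(f(u+v)-f(u)-E\big)\,dt'\]
is a contraction for the norm $\sup_{t\ge t_0}e^{at}|v(t)|$. For its fixed point $v$, the function $u+v$ solves the reduced equation and lies in $\{|u|<\nu\delta\}$ for large $t$. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:windows}
Take finitely many disjoint compact intervals in $[0,\lambda_*)$, and label each of them \emph{stationary}, \emph{periodic} or \emph{chaotic}. There is a network obeying Dale's law such that \eqref{eq:MF}
\begin{itemize}
\item is monostable for every $\lambda$ in a stationary interval;
\item has a cycle attracting almost every solution for every $\lambda$ in a periodic interval;
\item has an attractor of positive topological entropy for every $\lambda$ in a chaotic interval.
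\end{itemize}
\end{corollary}

\begin{proof}
We use three inward-pointing fields on the ball of $\R^3=\mathbb C\times\R$. The first is $-x$. The second is $\dot z=(\frac14+\ii-|z|^2)z$, $\dot x_3=-x_3$. Each of its solutions tends to a hyperbolic attracting cycle or to a hyperbolic unstable equilibrium. The third contains, in a solid torus, the suspension of Plykin's hyperbolic attractor \cite{Ply}. These descriptions persist under $C^1$-small perturbations. Join the fields by a partition of unity in $\lambda^2$ and apply the theorem. In the periodic case, the solutions of \eqref{eq:MF} that converge to the linearly unstable equilibrium form a null set.
\end{proof}

\subsection{The noise can approximate any frequency curve below the bound}

Proposition~\ref{pro:upper} shows that the factor $\tau$ cannot be removed from theorem~\ref{thm:universal}. We now work in the original time and show that its frequency bound is exact.

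\begin{theorem}\label{thm:frequency}
Let $0<\Lambda<\lambda_*$ and $\epsilon>0$. Let $\omega$ be continuous on $[0,\Lambda]$, with
\[0<\omega(\lambda)<\sqrt{\kappa(\lambda)^2-1}.\]
There is a network obeying Dale's law such that, for every $\lambda\in[0,\Lambda]$, equation \eqref{eq:MF} has a hyperbolic attracting cycle whose frequency is within $\epsilon$ of $\omega(\lambda)$.
\end{theorem}

A chain of units with weights close to $1$ amplifies every frequency below the bound. The difficulty is that it amplifies low frequencies most. We remove the unwanted instabilities by using a Weierstrass elementary factor as the feedback filter.

We use the Hopf theorem in the following form \cite[chapters 3 and 5]{Kuz}. Suppose that a simple pair of eigenvalues of an equilibrium crosses the imaginary axis transversally at $\pm\ii\omega\neq0$, and that the other eigenvalues have negative real part. Suppose that at the crossing the field has no quadratic part and has cubic part $X_3$. Let $R$ and $L$ be right and left eigenvectors for $\ii\omega$ with $L^{\mathsf T}R=1$, and let $\Gamma$ be the coefficient of $A^2\bar A$ in $L^{\mathsf T}X_3(AR+\bar A\bar R)$. If $\operatorname{Re}\Gamma<0$, a hyperbolic attracting cycle appears on the unstable side, and its frequency tends to $\omega$ at the crossing. This holds locally uniformly in additional parameters.

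\begin{proof}
We may assume that $\omega$ is a smooth function of $\kappa\in\KK$. Put $\xi=1+\delta+\ii\omega(\kappa)$, with $\delta$ a small real parameter. Choose $a,\vartheta\in(0,1)$ such that $|\xi|\le\vartheta a\kappa$ on $\KK$ for all small $\delta$.

Take a chain of units $u_1,\dots,u_n$, and $n$ relays with $q=4$, all with input $s(u_1)$. Each relay potential can be written $\kappa(z/2+i+\theta_i)$, where $\dot z=-z+s(u_1)$. The differences between these variables $z$ decay like $e^{-t}$. On the attracting invariant subspace where they agree, we obtain
\begin{equation}\label{eq:chain}
\dot z=-z+s(u_1),\qquad \dot u_j=-u_j+\kappa\big(a\,s(u_{j+1})+\psi_j(z)\big),\qquad u_{n+1}=0,
\end{equation}
where $\psi_j=c_jz+d_jz^3+O(z^4)$ is $(1-a)/2$ times the output of the $j$th relay. By lemma~\ref{lem:synapse}, this is a tunable network for any smooth coefficients bounded by $c_{**}=(1-a)c_*/2$. This bound does not depend on $n$.

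\emph{The linear part.} The characteristic polynomial of \eqref{eq:chain} at $0$, in the variable $\zeta$, is $(1+\zeta)^{n+1}\chi(1/(1+\zeta))$, where
\[\chi(w)=1-a^{-1}\sum_{j=1}^n c_j(a\kappa)^jw^{j+1}.\]
The entire function $E_k(y)=(1-y)\exp(y+\dots+y^k/k)$ has derivative $-y^k\exp(y+\dots+y^k/k)$. Hence $E_k=1-\sum_{j>k}e_jy^j$ with $e_j\ge0$ and $\sum e_j=1$. Truncate this sum far out and renormalize its coefficients to have sum $1$. By Hurwitz's theorem, we obtain a real polynomial $E=1+O(y^{k+1})$ whose only zero in $|y|\le\kappa_1$ is a simple zero at $1$. Its coefficients have $\ell^1$ norm $2$.

For $n\ge n_0:=2\deg E$, define the real numbers $c_j$ by $\chi(w)=E(\xi w)E(\bar\xi w)$. They vanish unless $k\le j<n_0$, and
\[|c_j|\le4|\xi|^{j+1}(a\kappa)^{-j}\le4\kappa_1\vartheta^j .\]
Fix $k$ with $4\kappa_1\vartheta^k\le c_{**}$. The simple zeros $1/\xi$ and $1/\bar\xi$ of $\chi$ give the eigenvalues $\delta\pm\ii\omega$. All other zeros have $|w|>1$, so all other eigenvalues satisfy $|1+\zeta|<1$.

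\emph{The cubic part.} Take $\delta=0$. System \eqref{eq:chain} has no quadratic terms. Normalize $R$ by $R_z=1$. Its components $R_j$ do not depend on $n$ and vanish for $j\ge n_0$. The left eigenvector satisfies $L_z=\xi L_1$ and $L_{j+1}=(a\kappa/\xi)L_j$, so $L_1$ is nonzero and independent of $n$. With $d_j=0$ for $j<n-1$, we find
\[\Gamma=\Gamma_0(\kappa)+3\kappa L_1\Big(\frac{a\kappa}{\xi}\Big)^{n-2}\Big(d_{n-1}+\frac{a\kappa}{\xi}\,d_n\Big),\]
where $\Gamma_0$ comes from the cubic term of $s$ and does not depend on $n$. The imaginary part of $a\kappa/\xi$ is bounded away from $0$ on $\KK$. Hence the equation $\Gamma=-1$ has a smooth real solution $d_{n-1}(\kappa),d_n(\kappa)=O(\vartheta^n)$. Fix $n$ so that both are bounded by $c_{**}$.

By the Hopf theorem and compactness of $\KK$, one small $\delta>0$ gives, for every $\kappa\in\KK$, a hyperbolic attracting cycle with frequency within $\epsilon/2$ of $\omega$. Again by compactness, these cycles persist under uniformly small errors $\eta$. We conclude with lemma~\ref{lem:meter}, whose added units contribute only contracting directions.
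\end{proof}

\subsection{The noise needs many populations to destabilize a network near the threshold}

Corollary~\ref{cor:windows} provides networks that are monostable without noise and oscillate at levels arbitrarily close to $\lambda_*$. This is impossible with a bounded number of populations.

\begin{theorem}\label{thm:size}
There are constants $C,c>0$, depending only on $g$ and $K$, with the following properties.
\begin{enumerate}
\item[(i)] A network of $P$ populations that is monostable at $\lambda=0$ is monostable at every noise level $\lambda\ge\lambda_*-e^{-CP}$.
\item[(ii)] For every large $P$, some network of $P$ populations obeying Dale's law is monostable at $\lambda=0$ and has a hyperbolic attracting cycle at some $\lambda\ge\lambda_*-e^{-cP}$.
\end{enumerate}
\end{theorem}

The idea of (i) is that a small network which is not monostable near the threshold must contain an almost isolated group of mutually reinforcing units. Such a group is bistable when the noise is removed. Since $\kappa(\lambda)-1$ and $\lambda_*-\lambda$ are comparable on $[0,\lambda_*]$, it suffices to prove both parts with $\kappa-1$ in place of $\lambda_*-\lambda$.

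\begin{proof}[Proof of (i)]
Choose $y>0$ and $a\in(0,1)$ with $\kappa_1(s(y)-5a)>y$. Put $L=10/a$ and $\gamma=(1-s'(a/2))/2\in(0,\frac12)$. Suppose that the network is not monostable at gain $\kappa=1+\epsilon$, where $L^P\epsilon\le\gamma$ and $\epsilon$ is below a constant depending only on $a$. We show that it is not monostable at gain $\kappa_1$. By proposition~\ref{pro:upper}, $\epsilon>0$.

Let $u^*$ be an equilibrium at gain $\kappa$ and $u$ another complete solution. Let $M=\sup_{\alpha,t}|s(u_\alpha)-s(u_\alpha^*)|>0$. Then $|u_\alpha-u^*_\alpha|\le\kappa M$, and $M\le2m(\kappa)$ by \eqref{eq:diameter}. We may therefore assume $\kappa M\le a/2$ and $\kappa s'(a/2)\le1-\gamma$. For $\sigma=\pm1$ define the nonnegative functions
\[\Delta_{\alpha,\sigma}=\kappa-\sigma\,\frac{u_\alpha-u_\alpha^*}{M},\qquad \Theta_{\alpha,\sigma}=1-\sigma\,\frac{s(u_\alpha)-s(u_\alpha^*)}{M}.\]
They satisfy
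\begin{equation}\label{eq:deficit}
\dot\Delta_{\alpha,\sigma}+\Delta_{\alpha,\sigma}=\kappa\Big(1-\|W_\alpha\|+\sum_{\beta:\,W_{\alpha\beta}\ne0}|W_{\alpha\beta}|\,\Theta_{\beta,\,\sigma\sgn W_{\alpha\beta}}\Big).
\end{equation}
In particular $e^t\Delta_{\alpha,\sigma}$ is nondecreasing. Since $0<s'\le1$, we also have $\Theta_{\alpha,\sigma}\ge\min(1,\Delta_{\alpha,\sigma}-\epsilon)$. Call $\alpha$ \emph{central} if $|u^*_\alpha|\le a$. Any other unit has $|s(u_\alpha)-s(u_\alpha^*)|\le s'(a/2)\kappa M$, and hence $\Theta_{\alpha,\sigma}\ge\gamma$.

After a shift of time, some pair has $\Theta_{\alpha,\sigma}(0)\le\epsilon$. Its unit is central, and $\Delta_{\alpha,\sigma}(0)\le2\epsilon$. So the sets
\[A_j=\{(\alpha,\sigma):\ \alpha\text{ central},\ \Delta_{\alpha,\sigma}(-j)\le2L^j\epsilon\},\qquad 0\le j\le P,\]
are nonempty and increase with $j$, because $L>e$. Each contains at most one sign per unit, since $\Delta_{\alpha,1}+\Delta_{\alpha,-1}=2\kappa$ and $2L^P\epsilon<1$. Consequently $A_j=A_{j+1}=:A$ for some $j<P$.

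Let $(\beta,\sigma)\notin A$ and $t\in[-j-1,-j]$. Either $\beta$ is not central, or $\Delta_{\beta,\sigma}(t)\ge2L^{j+1}\epsilon/e$. In both cases $\Theta_{\beta,\sigma}(t)\ge L^{j+1}\epsilon/3$. For $(\alpha,\sigma)\in A$, let $w_\alpha$ be the sum of $|W_{\alpha\beta}|$ over those $\beta$ with $(\beta,\sigma\sgn W_{\alpha\beta})\in A$. Integrating \eqref{eq:deficit} over $[-j-1,-j]$ gives
\[2L^j\epsilon\ge(1-e^{-1})(1-w_\alpha)L^{j+1}\epsilon/3,\qquad\text{so that}\qquad 1-w_\alpha\le10/L=a .\]
The units occurring in $A$ are central, so the equation $b=u^*/\kappa-Ws(u^*)$ gives $|b_\alpha|\le3a$ for each of them.

Now consider the same network at gain $\kappa_1$, and let $\Omega=\{u:\sigma u_\alpha\ge y\text{ for all }(\alpha,\sigma)\in A\}$. On $\Omega$, for $(\alpha,\sigma)\in A$,
\[\sigma(\dot u_\alpha+u_\alpha)\ge\kappa_1\big((1-a)s(y)-a-3a\big)>y .\]
Thus $\Omega$ is positively invariant, and so is $-\Omega$ by the same estimate. These closed sets are nonempty and disjoint, so the network is not monostable.
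\end{proof}

\begin{proof}[Proof of (ii)]
We use a unit $\dot u_0=-u_0+\kappa$ and two chains of length $n$:
\begin{align*}
\dot u^\pm_j&=-u^\pm_j+\kappa\big((1-p)\,s(u^\pm_{j+1})+p\,s(u_1^\pm)\big),\qquad 1\le j<n,\\
\dot u^\pm_n&=-u^\pm_n+\kappa\big((1-p)\,\iota^\pm+p\,s(u_1^\pm)\big),\qquad
\iota^\pm=\tfrac12\big(s(u_0)-s(\hat\kappa)\big)\mp p\,s(u_1^\mp).
\end{align*}
The constants $p\in(0,\frac12)$ and $\hat\kappa\in(1,\frac{1+\kappa_1}2]$ are chosen below. All row norms are at most $1$.

\emph{Monostability at gain $\kappa_1$.} Choose $y_1\in(0,m(\kappa_1))$ with $\vartheta:=\kappa_1s'(s^{-1}(y_1))<1$. Choose $y_0\in(0,y_1)$ with $4y_0\le s(\kappa_1)-s(\frac{1+\kappa_1}2)$. On a complete solution $u_0=\kappa_1$, so $\iota^\pm\ge y_0$ if $p\le y_0$.

By \eqref{eq:complete}, a lower bound $x$ on $\iota^\pm$, or on the rates at one level, gives the lower bound $s(\kappa_1((1-p)x-p))$ on the rates at the next level down. For small $p$, this increasing function exceeds $x$ on $[y_0,y_1]$ by a positive amount independent of $p$. Hence $s(u_j^\pm)\ge y_1$ for $j\le n-k$, with $k$ independent of $n$, $p$ and $\hat\kappa$.

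For two complete solutions, let $M_j$ be the supremum of the differences of their rates at level $j$, and put $M_{n+1}=pM_1$. Then $M_j\le\vartheta_j(M_{j+1}+pM_1)$, where $\vartheta_j=\vartheta$ for $j\le n-k$ and $\vartheta_j=\kappa_1$ otherwise. Iterating,
\[M_1\le\frac{2(\kappa_1/\vartheta)^k}{1-\vartheta}\;p\,M_1 .\]
Fix $p$, independently of $n$ and $\hat\kappa$, so small that this forces $M_1=0$. Then all $M_j$ vanish, and the network is monostable.

\emph{A cycle at gain $\hat\kappa$.} When $u_0=\kappa=\hat\kappa$, the first term of $\iota^\pm$ vanishes. It therefore suffices to find a gain at which the chains without this term, $\dot u=-u+\kappa W^0s(u)$, have a hyperbolic attracting cycle, and to take that gain as $\hat\kappa$.

In the coordinates $U=u^++\ii u^-$, the matrix $W^0$ is the complex matrix $Z$ given by $(ZU)_j=p_1U_{j+1}+pU_1$, where $p_1=1-p$ and $U_{n+1}=\ii pU_1$. Solving this recurrence gives
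\[(z-p_1)\det(z-Z)=z^n(z-1)+p\,p_1^n\big(1-\ii(z-p_1)\big).\]
By Rouch\'e's theorem, for large $n$ all eigenvalues of $Z$ lie in $|z|<1-p/2$, except for a simple one $z_n$. Since $|z_n|\le1$, the identity shows that $z_n-1$ is exponentially small, and then that
\[z_n=1-p\,p_1^n\big(1-\ii p+o(1)\big).\]
The eigenvalues of $W^0$ are those of $Z$ and their conjugates. So at $\kappa_H=1/\operatorname{Re}z_n$ a simple nonreal pair of eigenvalues of $-\mathrm{Id}+\kappa W^0$ crosses the imaginary axis transversally, while the others have negative real part.

Right and left eigenvectors of $W^0$ for $z_n$ are $(U,-\ii U)$ and $(L,\ii L)$, where
\[L_j=(p_1/z_n)^j,\qquad U_j=U_*+(p_1/z_n)^{n+1-j}(\ii p-U_*),\qquad U_*=\frac p{z_n-p_1}.\]
The $U_j$ are uniformly bounded and tend to $1$ for each fixed $j$. Since $s(u)=u-\frac\pi{12}u^3+O(u^5)$, dominated convergence gives
\[\Gamma=-\frac\pi4\,\kappa_Hz_n\,\frac{\sum_jL_jU_j|U_j|^2}{\sum_jL_jU_j}\longrightarrow-\frac\pi4 .\]
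For large $n$, the Hopf theorem provides a suitable $\hat\kappa$ slightly above $\kappa_H$, with $\hat\kappa-1\le p_1^n$. After doubling, the network has $4n+2$ populations. Other values of $P$ are reached by adding isolated units.
\end{proof}

\section{Consequences for finite networks}\label{sec:finite}

For $\lambda=0$, the difference between two neurons of the same population in \eqref{eq:network} decays like $e^{-t}$. The complete solutions of \eqref{eq:network} are thus exactly those of \eqref{eq:MF}. Consider a network of theorem~\ref{thm:size}(ii), or of corollary~\ref{cor:windows} with $0$ in a stationary interval. Without noise it has a globally asymptotically stable equilibrium, whatever the population sizes. Its other regimes are therefore caused by the noise.

For $\lambda>0$, take independent Gaussian initial data with means $\mu_\alpha(0)$ and variance $\lambda^2/2$. By the finite-horizon part of \cite[theorem 1.1]{THF}, the population averages converge in probability to $\mu$, uniformly on bounded time intervals, as the sizes grow in fixed positive proportions. Each behavior constructed above is thus followed for any prescribed duration by sufficiently large networks.

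We do not use the time-uniform estimate also stated in \cite[theorem 1.1]{THF}. It cannot hold along a periodic solution. For fixed sizes and $\lambda>0$, the diffusion \eqref{eq:network} is ergodic and $\mathbb E[V^i_t]$ converges as $t\to\infty$, whereas $\mu(t)$ does not.

\section{Discussion}\label{sec:discussion}

\subsection{What the dynamics reveals about the noise}

It is suggested in \cite{THF} that the observed regime of a network could serve to estimate its noise level. Our results show what a single observed regime implies when only $g$ and $K$ are known. Sustained oscillations imply $\lambda<\lambda_*$, and by corollary~\ref{cor:windows} chaos implies nothing more. A cycle of frequency $\omega$ gives the stronger bound
\[\lambda^2<\frac{K^2}{\pi(1+\omega^2)}-\frac2{g^2},\]
which cannot be improved, by theorem~\ref{thm:frequency}. The single oscillatory window of \cite{THF}, and the growth of the frequency across it, are features of that particular connectivity.

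\subsection{Perspectives}

The networks of theorems~\ref{thm:universal} and~\ref{thm:frequency} are finely tuned, their dynamics has small amplitude, and we have not estimated their number of populations. The cycles of theorems~\ref{thm:frequency} and~\ref{thm:size}(ii) are only shown to be locally attracting. It would be interesting to know how many populations are needed for $n$ oscillatory windows, and whether the two exponential rates in theorem~\ref{thm:size} can be made equal.

\appendix

\section{Proof of lemma \ref{lem:meter}}

We first note that
\begin{equation}\label{eq:iterates}
T_\kappa^n(y)\longrightarrow m(\kappa)\sgn y\quad\text{with all derivatives, locally uniformly on }\{y\ne0,\ \kappa>1\}.
\end{equation}
Indeed, $T$ is entire in $(y,\kappa)$. It contracts a small complex disc around $m(\kappa)$, uniformly for nearby complex values of $\kappa$. Some iterate sends a complex neighborhood of any given $(y,\kappa)$ with $y>0$ into that disc. Cauchy's estimates and oddness give \eqref{eq:iterates}. Note also that if the first of $n$ units in a chain with weights $1$ receives a constant $y$, the last has equilibrium rate $T^n_\kappa(y)$.

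It suffices to approximate in $C^r(\KK)$ any smooth function $\theta$ with $|\theta|\le\rho$ by an average of equilibrium rates of a feedforward network \eqref{eq:gain}. For each unit with $\theta_\alpha\not\equiv0$, we then apply this to $\theta_\alpha/(1-\|W_\alpha\|)$ and feed the average to that unit with total weight $1-\|W_\alpha\|$.

A unit with constant input $b$ and no incoming connection has equilibrium rate $s(b\kappa)$. We use an argument of \cite{LLPS}. The closed span of these functions in $C^r(\KK)$ contains their derivatives in $b$ at $b=0$, and hence all odd powers of $\kappa$. Odd polynomials are dense in $C^r(\KK)$, because $\KK\subset(0,\infty)$. So some finite sum $h(\kappa)=\sum_ic_is(b_i\kappa)$ is as close as we wish to $\theta/m$, and we may assume $|h|\le3/4$.

Choose $a>0$ with $a\sum|c_i|\le1$. For any constant $t$, the signal $a(h-t)$ can then be fed to a chain. Since $T^n_\kappa$ is odd,
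\[\frac12\int_{-1}^1T_\kappa^n\big(a(h-t)\big)\,dt=\frac12\int_{h-1}^{h+1}T_\kappa^n(ay)\,dy=\frac12\int_{1-h}^{1+h}T_\kappa^n(ay)\,dy .\]
The last integral involves only $y\ge1/4$. By \eqref{eq:iterates}, the expression converges to $mh$ in $C^r(\KK)$. For fixed $n$, the Riemann sums of the first expression converge in $C^r(\KK)$, and they are averages of rates of finitely many chains. \qed

\section{Proof of lemma \ref{lem:synapse}}

At $x=0$ and $\theta=0$, for $0\le j<q$ and $1\le i\le q$,
\[\partial_{\theta_i}\partial_x^j\varphi=\frac\kappa q\Big(\frac\kappa2\Big)^js^{(j+1)}(\kappa i).\]
The ratio $s^{(j+1)}/s'$ is a polynomial of degree exactly $j$. The determinant of this matrix is therefore a nonzero multiple of the Vandermonde determinant of the distinct points $\kappa i$. The inverse function theorem, with $\kappa$ as a parameter in the compact set $\KK$, gives the result. \qed

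\section{Proof of lemma \ref{lem:integrator}}

Choose a smooth odd function $h_0$ on $[-1,1]$, equal to $x-x^q$ near $0$, with $0<h_0'<1$ away from $0$. Take it so small in the uniform norm that $G_0=s^{-1}(h_0)/\kappa$ satisfies $|G_0|<\rho/8$. For some $c_0>0$ we have $x(x-h_0(x))\ge c_0x^{q+1}$. Fix $\gamma\in(0,\rho/8)$ so small that
\[H(x,\kappa)=4\big(G_0(x,\kappa)-\gamma\varphi(x,0,\kappa)\big)\]
has $\partial_xH>0$ on $[-1,1]\times\KK$. Note that $|H|<\rho\le m/2$.

We first approximate $H$ using nonnegative weights. Extend $H/m$ to a smooth function $D$ on $[-2,2]\times\KK$, with $\partial_xD>0$ and $D(\pm2,\kappa)=\pm1$. Let $D^{-1}(t,\kappa)$ be its inverse in $x$, and choose $a>0$ with $a+2a/\rho\le1$. For each $t\in[-1,1]$, a chain whose first unit receives $a(x-D^{-1}(t,\kappa))$ respects the constraint in \eqref{eq:tunable}. The mean output of these chains is
\[H_n(x,\kappa)=\frac12\int_{-1}^1T^n_\kappa\big(a(x-D^{-1}(t,\kappa))\big)\,dt=\frac12\int_{x-2}^{x+2}T_\kappa^n(ay)\,\partial_xD(x-y,\kappa)\,dy .\]
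When the last integral is differentiated in $x\in[-1,1]$, derivatives of $T^n_\kappa$ appear only at the endpoints, where $|y|\ge1$. By \eqref{eq:iterates} and the bound $|T^n_\kappa|\le1$, it follows that $H_n$ converges in $C^q[-1,1]$, uniformly in $\kappa$, to
\[\frac m2\big((D+1)-(1-D)\big)=H .\]
Hence a Riemann sum $\tilde H$ of the first integral, which uses finitely many chains, is as close to $H$ as we wish in this sense.

We now correct the jet at $0$ exactly. Let $p_\kappa$ be the Taylor polynomial of degree $q-1$ of $(H-\tilde H)/(4\gamma)$ at $x=0$. It is smooth in $\kappa$, and small enough for lemma~\ref{lem:synapse} when $\tilde H$ is close to $H$. Let the hub drive the chains and $q$ further units, and let it receive
\[G(x,\kappa)=\tfrac14\tilde H(x,\kappa)+\gamma\,\varphi\big(x,\theta(p_\kappa,\kappa),\kappa\big).\]
All weights are nonnegative, the hub has row norm $\frac14+\gamma\le\frac12$, and the connection graph has the required form.

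By construction $G-G_0=O(x^q)$, and $G-G_0$ is as small as we wish in $C^q[-1,1]$, uniformly in $\kappa$. The same then holds for $h-h_0$, where $h=s(\kappa G)$. Taylor's formula gives $|h-h_0|\le\frac12c_0|x|^q$ on $[-1,1]$. Therefore $h=x+O(x^q)$ and $x(x-h)\ge\frac12c_0x^{q+1}$, which proves both assertions on $h$. \qed

\end{document}
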